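\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\title{\LARGE \bf Congestion Games with Resource Reuse: A Counting Proof of Finite Improvement for Two Resources on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit congestion games with resource reuse, in which a user is congested only by its neighbors in an interference graph. Liu, Ahmad and Wu proved that every improvement path is finite when the graph is finite and undirected, each user picks one of two resources, and payoffs are non-increasing in the congestion and possibly user-specific. We prove this theorem in a few lines by counting the edges whose two ends both use one fixed resource. A user destroys more such edges when it leaves that resource than it creates when it joins, so an improvement path cannot return to its starting state. The proof needs neither the parity analysis of the original argument nor the thresholds and potential function of later ones.
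\end{abstract}

\section{Introduction}

In this paper we give a short proof of the main theorem of Liu, Ahmad and Wu \cite{LAW} on {\em congestion games with resource reuse} (CG-RR). These games adapt the congestion games of Rosenthal \cite{Rosenthal} to spectrum sharing. Users are the nodes of an undirected graph, each selects one channel, and a user's payoff is a non-increasing function of the number of its neighbors on that channel. The function may depend on both the user and the channel. The theorem states that with two channels the game has the {\em finite improvement property} (FIP): users who switch one at a time, each for a strict gain, cannot go on forever. For complete graphs this was shown earlier by Milchtaich \cite{Milchtaich}.

The difficulty is that the users have unrelated payoff functions, so nothing is learned by adding up their gains. We instead call the channels red and blue, and look only at the edges with two blue ends. It turns out that any two opposite switches by the same user have a negative net effect on the number of these edges. A closed improvement path would consist entirely of such pairs, which is impossible.

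Section \ref{sec-review} recalls the earlier proofs and says what we take from them. Section \ref{sec-problem} fixes the model. Section \ref{sec-fip} contains the whole proof, which uses no outside result. Section \ref{sec-ext} draws two further consequences from the same count, and Section \ref{sec-conclusion} concludes.

\section{A Review of Earlier Proofs}
\label{sec-review}

\subsection{Improvement Loops}

The proof in \cite{LAW}, also given in \cite{ATLSH}, supposes that an improvement path forms a loop. For two successive switches of a user, it divides that user's neighbors into four classes and derives a ``reverse-change inequality'' between the sizes of two of them. Most of the work goes into showing that the two sides of these inequalities have equal totals. This is done for each pair of neighbors, by a parity analysis of the way their switches interleave along the loop.

We take from \cite{LAW} the idea of comparing opposite switches of one user in a loop. Our Lemma \ref{lem} is an equivalent form of their inequality, and we prove it directly. In this form the two sides are numbers of edges created and destroyed, so their totals over a loop are automatically equal. The four classes and the entire interleaving analysis disappear.

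\subsection{Thresholds and Potential Functions}

The simplest earlier proof known to us goes through threshold networks. One first observes that a user's preference for blue is monotone in its number of blue neighbors. One then chooses for each user $i$ a threshold $\theta_i$ that strictly separates the counts at which it would turn blue from those at which it would turn red, allowing for ties and for users who never switch in one direction. Finally one forms
\begin{equation}\label{eqn-potential}
\sum_{\{i,j\}\in E} x_i x_j-\sum_i \theta_i x_i ,
\end{equation}
where $E$ is the edge set and $x_i\in\{0,1\}$ indicates that $i$ is blue, and checks that both kinds of switch decrease it.

This is the energy method of Hopfield \cite{Hopfield}; see also \cite{GFP}. Southwell, Huang and Shou \cite[Theorem 3]{SHS} use a Hopfield-type potential for two-resource games on weighted undirected graphs. Potentials of this kind also appear for coordination games \cite{DallAsta} and public goods games \cite{KS}, and related convergence results for anti-coordinating threshold agents are in \cite{RRC,Qiu}.

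Our proof shares with this route the monotonicity observation and the edge count, which is the first sum in (\ref{eqn-potential}). It omits the choice of thresholds and the construction of a function that decreases at every step. In their place it uses only that, in a loop, a user turns blue as often as it turns red. The two arguments are closely related: the threshold terms of (\ref{eqn-potential}) cancel around a loop, which explains why they never have to be introduced.

\section{Problem Formulation}
\label{sec-problem}

The users $1,\dots,N$ are the nodes of a finite simple undirected graph with edge set $E$. User $i$ has $d_i$ neighbors, not counting itself. A {\em state} gives each user one of two resources, or colors, red ($r$) and blue ($b$).

User $i$ has arbitrary non-increasing real payoff functions $g^i_r$ and $g^i_b$, whose argument counts the user itself together with its neighbors of the same color. Thus, when $k$ of its neighbors are blue, user $i$ receives $g^i_b(k+1)$ if it is blue and $g^i_r(d_i-k+1)$ if it is red.

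An {\em improvement step} is a color change by a single user that strictly raises that user's payoff. An {\em improvement path} is a sequence of consecutive improvement steps, and a {\em loop} is a nonempty improvement path that ends in its starting state. The game has the FIP if every improvement path is finite. A path that cannot be extended ends, by definition, in a pure Nash equilibrium (NE), so the FIP implies that an NE exists.

\section{The Finite Improvement Property for Two Resources}
\label{sec-fip}

\begin{lemma}\label{lem}
If user $i$ turns blue in one improvement step while it has $k$ blue neighbors, and turns red in another while it has $\ell$ blue neighbors, then $k<\ell$.
\end{lemma}

\begin{proof}
The difference $g^i_b(x+1)-g^i_r(d_i-x+1)$ is non-increasing in $x$, positive at $x=k$, and negative at $x=\ell$.
\end{proof}

\begin{theorem}[Liu, Ahmad and Wu]\label{thm}
Every CG-RR on a finite undirected graph in which each user picks one of two resources, with non-increasing and possibly user-specific payoff functions, has the FIP.
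\end{theorem}

\begin{proof}
Call an edge {\em blue} if both its ends are blue. A user with $k$ blue neighbors creates exactly $k$ blue edges if it turns blue, and destroys exactly $k$ if it turns red.

There are finitely many states, so an infinite improvement path would contain a loop. In a loop each user turns blue as often as it turns red, so the steps can be split into pairs of opposite changes by the same user. By Lemma \ref{lem}, each pair destroys more blue edges than it creates. Hence the loop ends with fewer blue edges than it started with, although it ends in the same state. This is a contradiction.
\end{proof}

\section{Path Length and Weighted Interference}
\label{sec-ext}

The proof of the theorem is complete. The potential method is also known to give polynomial bounds on the number of steps (see, e.g., \cite[Corollary 3.4]{KS}) and to allow edge weights \cite{SHS}. Below we check that the counting proof does the same.

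\begin{corollary}
Under the assumptions of Theorem \ref{thm}, an improvement path has at most $2|E|+N$ steps.
\end{corollary}

\begin{proof}
Pair each user's first change with its second, its third with its fourth, and so on. This gives $P$ pairs of opposite changes and at most $N$ unpaired steps, so it suffices to show $P\le |E|$.

Let $U$ be the set of users that start red and finish blue. These are exactly the users with an unpaired change to blue, and such a change by $i$ creates at most $d_i$ blue edges. Each pair has net effect at most $-1$ by Lemma \ref{lem}. If the path starts with $e$ blue edges and ends with $e'$, it follows that
\[
P\le e-e'+\sum_{i\in U}d_i .
\]
Each edge contributes at most $1$ to the right side. An edge with no end in $U$ is not counted in the sum. An edge with one end in $U$ is counted once in the sum and not in $e$. An edge with both ends in $U$ contributes $0-1+2=1$.
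\end{proof}

\begin{corollary}
Give each edge of a finite undirected graph a nonnegative real weight. Suppose that each user picks one of two colors, and that the payoff of user $i$ on color $c$ is a non-increasing function $f^i_c$ of the total weight of its edges to neighbors of color $c$. Then the game has the FIP.
\end{corollary}

\begin{proof}
Let $d_i$ now be the total weight of the edges at $i$, and count blue neighbors and blue edges by edge weight. The difference $f^i_b(x)-f^i_r(d_i-x)$ is non-increasing in $x$, so the proofs of Lemma \ref{lem} and Theorem \ref{thm} apply unchanged.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

We have derived the two-resource theorem of \cite{LAW}, with user-specific payoffs, from a single count of blue edges. Each hypothesis has a visible role. With two colors, the number of blue neighbors determines both of a user's possible payoffs. With non-increasing payoffs, this number is smaller when the user joins blue than when it leaves. With an undirected graph, it is also the number of blue edges that the switch creates or destroys.

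\begin{thebibliography}{99}

\bibitem{LAW} M. Liu, S. H. A. Ahmad and Y. Wu, ``Congestion games with resource reuse and applications in spectrum sharing,'' arXiv:0910.4214, 2009.

\bibitem{Rosenthal} R. W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' {\em International Journal of Game Theory}, vol. 2, pp. 65--67, 1973.

\bibitem{Milchtaich} I. Milchtaich, ``Congestion games with player-specific payoff functions,'' {\em Games and Economic Behavior}, vol. 13, pp. 111--124, 1996.

\bibitem{ATLSH} S. Ahmad, C. Tekin, M. Liu, R. Southwell and J. Huang, ``Spectrum sharing as spatial congestion games,'' arXiv:1011.5384, 2010.

\bibitem{Hopfield} J. J. Hopfield, ``Neural networks and physical systems with emergent collective computational abilities,'' {\em Proc. Natl. Acad. Sci. USA}, vol. 79, pp. 2554--2558, 1982.

\bibitem{GFP} E. Goles-Chacc, F. Fogelman-Souli\'e and D. Pellegrin, ``Decreasing energy functions as a tool for studying threshold networks,'' {\em Discrete Applied Mathematics}, vol. 12, pp. 261--277, 1985.

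\bibitem{SHS} R. Southwell, J. Huang and B. Shou, ``Congestion games on weighted directed graphs, with applications to spectrum sharing,'' arXiv:1206.0430, 2012.

\bibitem{DallAsta} L. Dall'Asta, ``Coordination problems on networks revisited: statics and dynamics,'' arXiv:2106.02548, 2021.

\bibitem{KS} M. Klimm and M. J. Stahlberg, ``Complexity of equilibria in binary public goods games on undirected graphs,'' arXiv:2301.11849, 2023.

\bibitem{RRC} P. Ramazi, J. Riehl and M. Cao, ``Networks of conforming or nonconforming individuals tend to reach satisfactory decisions,'' {\em Proc. Natl. Acad. Sci. USA}, vol. 113, pp. 12985--12990, 2016.

\bibitem{Qiu} Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns and A. Vullikanti, ``Networked anti-coordination games meet graphical dynamical systems: equilibria and convergence,'' arXiv:2301.02889, 2023.

\end{thebibliography}

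\end{document}
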